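\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\w}{\bm w}
\newcommand{\e}{\bm e}
\newcommand{\p}{\bm p}
\newcommand{\q}{\bm q}
\newcommand{\y}{\bm y}
\newcommand{\sgd}{\bm w^{SGD}}
\newcommand{\EG}{E_{\mathcal G}}
\newcommand{\cR}{\mathcal R}
\newcommand{\Alt}{\texttt{AltSDP}}

\title{Structured Directional Pruning:\\ A Short Proof via Shared Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Li, Liu, Shao, Wang and Geng says that their solver \Alt{}
asymptotically performs structured directional pruning of the weights found by
stochastic gradient descent (SGD). Its proof, like that of its unstructured
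predecessor, rests on a functional central limit theorem and on Levinson's theorem.
We give a short proof from the inequalities of Doob and Gronwall. We run both
algorithms on the same samples, so that the noise cancels and one linear integral
equation remains. The proof works for every growth exponent $\mu>0$ and needs no
condition on the zeros of the gradient flow. The statement requires one correction.
The original proof absorbs a vector error term into a scalar, and we keep the part
that cannot be absorbed. This part becomes negligible relative to the pruning
strength, and it is zero for groups of size one. An example shows that it cannot be
omitted in general.
\end{abstract}

\section{Introduction}

Structured pruning makes a neural network cheaper by deleting whole groups of
weights, such as filters. To avoid retraining afterwards, one would like to shrink
the groups only in directions where the training loss is flat. Li et al.~\cite{li}
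formulate this as a weighted group lasso problem, called structured directional
pruning (SDP). The weights of that problem depend on the Hessian. Their main theorem
\cite[Theorem~2]{li} says that a first-order method, \Alt, nevertheless solves it
asymptotically.

The original proof finds the limiting distributions of \Alt{} and SGD separately. It
invokes a functional central limit theorem for dual averaging, computes the limit of a
local Bregman divergence, and solves a stochastic differential equation between
consecutive zeros of the gradient flow. It then joins the pieces and expands the drift
by Levinson's theorem.

The theorem, however, concerns only the \emph{difference} between the two algorithms.
When they share their samples, that difference can be computed without finding either
limiting distribution.

\subsection{Contributions}

Our proof has two parts. The first compares the algorithms on a finite time interval.
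Let $\gamma$ be the learning rate, $\sqrt\gamma\,\p$ the vector removed by
thresholding, and $\sqrt\gamma\,\y$ the gap between SGD and \Alt. We show that
\[
 \y(t)+\int_0^t H_\tau\,\y(\tau)\,d\tau=\p(t)+o_P(1),
\]
where $H_\tau$ is the Hessian along the gradient flow. This uses only a bound on $\p$,
so the nonsmooth penalty causes no difficulty. The second part is deterministic: for
large $t$, this equation projects a right side of the form $t^\mu\e$ onto the flat
subspace. The early phase of training, with all its zeros and sign changes,
contributes a bounded amount and is never examined. No lemma of
\cite{li,chao,grda} is used.

We also make the statement precise, since \cite{li} does not quantify its symbol
$\overset{d}{\approx}$. Theorem~\ref{thm:main} holds under the original assumptions,
at every time covered by the original statement, and with an error of the order that
appears in the original proof. If $\overset{d}{\approx}$ is read as exact agreement at
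scale $\sqrt\gamma$ at a fixed time, the original statement is false in general
(Section~\ref{sec:ex}). In that reading we prove it for the norm of every group, and
in full for groups of size one. The latter case is the main theorem of Chao et
al.~\cite{chao}, which we obtain without their condition (A4).

\subsection{Related Works}

\textbf{Directional pruning:} In \cite{grda}, regularized dual averaging \cite{xiao}
was generalized and its functional central limit theorem was proved. In \cite{chao},
directional pruning was introduced, and that limit theorem was combined with
Levinson's theorem \cite{eastham} to analyze the $\ell_1$ solver. In \cite{li}, the
argument was adapted to groups. These are the only proofs we know of. The drift
$c\,\cR\q$ found below is the one they find, and its interpretation as a projection is
due to \cite{chao}. Shared minibatches appear in the experiments of \cite{chao}.

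\textbf{Perturbed iterations:} In \cite{mania}, stochastic algorithms were analyzed as
SGD with gradients evaluated at perturbed points, and in \cite{lin} this view was
applied to pruning. We take the same view. Comparing a stochastic recursion with its
mean flow through a martingale bound and Gronwall's inequality is classical
\cite{bmp}. So is the treatment of an integrable perturbation of a linear system by
variation of constants \cite{bellman}. Our contribution is to show that these tools
suffice here.

\section{Structured Directional Pruning}

\subsection{Problem Formulation}

Let $\mathcal G$ partition the coordinates of $\mathbb R^d$ into $m$ groups. The
subscript $i$ always selects a group, while $n$ and $k$ count iterations. Norms are
Euclidean for vectors and spectral for matrices. For $\bm a\ne0$ put
$E(\bm a)=\bm a/\|\bm a\|$, and let $\EG$ apply $E$ to each group. Let $\Pi$ be the
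orthogonal projection onto the subspace $\mathcal P$ of flat directions of the loss.

\begin{definition}[Structured directional pruning \cite{li}]
For $\lambda>0$, the pruning of a point $\w^\star$ with nonzero groups is
\[
 \arg\min_{\w}\ \frac12\|\w^\star-\w\|^2+\lambda\sum_{i=1}^m s_i\|\w_i\|,
 \qquad s_i=\langle\e_i,(\Pi\e)_i\rangle,\quad \e=\EG(\w^\star).
\]
\end{definition}

As in \cite[Theorem~1]{li}, the direction factors $s_i$ may be any real numbers.

\subsection{Difference from Directional Pruning}

For small $\lambda$, SDP moves group $i$ by $-\lambda s_i\e_i$
(Theorem~\ref{thm:prox}). It therefore moves $\w^\star$ by the flat vector
$-\lambda\Pi\e$ exactly when
\begin{equation}\label{eq:align}
 (\Pi\e)_i=s_i\e_i,\qquad i=1,\dots,m.
\end{equation}
In directional pruning \cite{chao} all groups have size one, and \eqref{eq:align} is
automatic. For larger groups it can fail, although \cite{li} treats it as an identity.
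We will derive it from the assumptions.

\section{Algorithm \& Theoretical Analysis}

We first solve the problem for one group and recall the solver. We then give the
assumptions and the main theorem. The proofs are in Appendix~\ref{app}.

\subsection{Algorithm}

The following formula is group soft thresholding \cite{yuan}, stated for thresholds of
either sign in \cite{li}.

\begin{theorem}\label{thm:prox}
If $\bm a\ne0$ and $\beta\in\mathbb R$, then
$\bm z\mapsto\frac12\|\bm a-\bm z\|^2+\beta\|\bm z\|$ has the unique minimizer
$(1-\beta/\|\bm a\|)_+\,\bm a$. If $\bm a=0$ and $\beta\ge0$, the unique minimizer is
$0$.
\end{theorem}

Let $f(\w;Z)$ be the loss on a data point $Z$, and let $Z_1,Z_2,\dots$ be independent
uniform draws from the finite training set. Probabilities refer to these draws. The
initial point $\w_0$ is fixed, by conditioning if it is random. For $c,\mu>0$ put
$g(n,\gamma)=c\sqrt\gamma\,(n\gamma)^\mu$. Starting from $\bm v_0=\w_0$, \Alt{}
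iterates
\begin{align*}
 \bm v_{n+1}&=\bm v_n-\gamma\nabla f(\w_n;Z_{n+1}),\\
 \w_{n+1}&=\arg\min_{\w}\ \frac12\|\bm v_{n+1}-\w\|^2+g(n,\gamma)\sum_{i=1}^m\|\w_i\|.
\end{align*}
Write $\w_\gamma(t)=\w_{\lfloor t/\gamma\rfloor}$ and
$\bm v_\gamma(t)=\bm v_{\lfloor t/\gamma\rfloor}$. The same recursion with $c=0$ is
SGD, whose path we denote by $\sgd(t)$. \emph{We run both algorithms on the same
draws.} This changes the distribution of neither.

\subsection{Theoretical Analysis}

Let $G$ and $\Sigma$ be the mean and covariance of $\nabla f(\cdot;Z)$ over the
training set, and let $H$ be the mean of $\nabla^2f(\cdot;Z)$. These are the
definitions of \cite{li}. They presuppose that each $f(\cdot;Z)$ is twice
differentiable, so each $\nabla f(\cdot;Z)$ is continuous. Let $\w(t)$, $t\ge0$, be
the gradient flow $\dot\w=-G(\w)$ started at $\w_0$. Put $H_t=H(\w(t))$, and define
$\Phi$ by $\partial_t\Phi(t,\tau)=-H_t\Phi(t,\tau)$ and $\Phi(\tau,\tau)=I$. The
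assumptions are those of \cite{li}.

\begin{assumption}\label{a1}
$G$ is continuous.
\end{assumption}
\begin{assumption}\label{a2}
$\Sigma$ is continuous, and the supremum of $\|\nabla f(\cdot;Z)\|$ over any ball has
finite mean.
\end{assumption}
\begin{assumption}\label{a3}
$H$ is continuous.
\end{assumption}
\begin{assumption}\label{a4}
$\int_0^\infty\|H_\tau-\bar H\|\,d\tau<\infty$ for a positive semidefinite matrix
$\bar H$ with kernel $\mathcal P$.
\end{assumption}
\begin{assumption}\label{a5}
$\int_0^t\Phi(t,\tau)\,\partial_\tau\big(\tau^\mu\EG(\w(\tau))\big)\,d\tau=o(t^\mu)$
as $t\to\infty$.
\end{assumption}
\begin{assumption}\label{a6}
For some $\bar T>0$ and every $t>\bar T$, both $\EG(\w(t))$ and $\EG(\sgd(t))$ equal
$\e:=\EG(\w(\bar T))$, almost surely for small $\gamma$.
\end{assumption}

By Assumption~\ref{a6}, the direction factors of $\sgd(t)$ are
$s_i=\langle\e_i,(\Pi\e)_i\rangle$ for all $t>\bar T$.

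\begin{remark}[Assumption~\ref{a4}]
The bound is printed as ``$\le\infty$'' in \cite{li}. Finiteness is what the proof
there uses and what \cite{chao} assumes.
\end{remark}

\begin{remark}[Assumption~\ref{a5}]\label{rem:a5}
The proof will show that, given the other assumptions, this one is equivalent to
$\Pi\e=0$. The original hypotheses thus force every $s_i$ to vanish. We therefore also
prove the theorem under the weaker condition \eqref{eq:align}, which allows nonzero
factors.
\end{remark}

\begin{theorem}\label{thm:main}
Let $c,\mu>0$ and $\lambda_{\gamma,t}=c\sqrt\gamma\,t^\mu$. Under
Assumptions~\ref{a1}--\ref{a6} there is a deterministic function $\varepsilon(t)$,
tending to $0$ as $t\to\infty$, with the following property. For every $t>\bar T$, as
$\gamma\to0$,
\begin{equation}\label{eq:main}
 \w_\gamma(t)=\arg\min_{\w}\Big\{\frac12\|\sgd(t)-\w\|^2
 +\lambda_{\gamma,t}\sum_{i=1}^m\bar s_i\|\w_i\|\Big\}
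 -\lambda_{\gamma,t}\bm r+o_P(\sqrt\gamma),
\end{equation}
and, for each group,
\begin{equation}\label{eq:maini}
 \w_{\gamma,i}(t)=\Big(1-\frac{\lambda_{\gamma,t}\bar s_i}{\|\sgd_i(t)\|}\Big)_+\sgd_i(t)
 -\lambda_{\gamma,t}\bm r_i+o_P(\sqrt\gamma),
\end{equation}
where
\begin{equation}\label{eq:bounds}
 |\bar s_i-s_i|\le\varepsilon(t),\qquad \|\bm r_i\|\le\varepsilon(t),\qquad
 \bm r_i\perp\e_i .
\end{equation}
The same holds with \eqref{eq:align} in place of Assumption~\ref{a5}. If the times at
which some group of the flow vanishes form a null set, then $\bar s_i$ and $\bm r_i$
are deterministic and independent of $\gamma$.
\end{theorem}

The proof in \cite{li} assumes that those times form a discrete sequence, so the last
sentence covers its setting. Without any such condition, $\bar s_i$ and $\bm r_i$ may
depend on $\gamma$ and on the samples, but \eqref{eq:bounds} still holds.

\begin{remark}[Comparison with the original statement]
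In \cite{li}, \eqref{eq:main} and \eqref{eq:maini} are stated for
$\mu\in(\frac12,1)$, with $\overset{d}{\approx}$ in place of the error terms. The
proof there ends with a vector error $\sqrt\gamma\,o(t^\mu)$, which it absorbs into
the scalar $\bar s_i$. Only the component along $\e_i$ can be absorbed, and
$\lambda_{\gamma,t}\bm r_i$ is the rest.

Let $\hat\w$ be the minimizer in \eqref{eq:main}. The bounded Lipschitz distance
between the laws of two random vectors $X,Y$ is at most
$\mathbb E\min(2,\|X-Y\|)$. Hence, for every $t>\bar T$ and as $\gamma\to0$:
\begin{itemize}
\item The distance between the laws of $\w_\gamma(t)$ and $\hat\w$ tends to $0$.
\item After both are centered at $\w(t)$ and divided by $\lambda_{\gamma,t}$, the
distance is at most $\sqrt m\,\varepsilon(t)+o(1)$.
\item If all groups have size one, then $\bm r=0$ and the rescaled distance tends to
$0$ as well. Assumption~\ref{a5} is then unnecessary. This gives the theorem of
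\cite{chao}.
\item For groups of any size, $\|\w_{\gamma,i}(t)\|=\|\hat\w_i\|+o_P(\sqrt\gamma)$,
because $\bm r_i\perp\hat\w_i$ and $\hat\w_i\to\w_i(t)\ne0$ in probability.
\end{itemize}
\end{remark}

\section{Examples}\label{sec:ex}

This section shows that the remainder $\bm r$ is necessary and illustrates condition
\eqref{eq:align}. It is not used in the proofs.

\subsection{Setup}

Take $\w=(a_1,a_2,b_1,b_2)$ with groups $\{1,2\},\{3\},\{4\}$, data $Z=\pm1$, initial
point $(1,1,1,1)$, and
\[
 f(\w;Z)=\tfrac12(a_1-1)^2+(a_2-1)^2+\tfrac12(b_1+b_2-2-Z)^2 .
\]
The flow is stationary, and the Hessian is constant with kernel spanned by
$(0,0,1,-1)$. For $\gamma\le\frac12$, SGD keeps $a_1=a_2=1$ and
$b_1=b_2\in[\frac12,\frac32]$, since $b_1$ is updated to
$(1-2\gamma)b_1+2\gamma(1+Z/2)$. Thus $\e=(2^{-1/2},2^{-1/2},1,1)$ and $\Pi\e=0$. By
Remark~\ref{rem:a5}, all six assumptions hold.

\subsection{Analysis}

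Put $J_h=\int_0^t\exp(-h(t-\tau))\,\mu\tau^{\mu-1}d\tau$. Formula
\eqref{eq:expansion} below, with $\q(\tau)=\tau^\mu\e$, shows that the first group of
$\w_\gamma(t)$ is $(1,1)-c\sqrt{\gamma/2}\,(J_1,J_2)+o_P(\sqrt\gamma)$. So for \Alt,
at every $t>0$,
\[
 (a_2-a_1)/\sqrt\gamma\ \longrightarrow\ c\,(J_1-J_2)/\sqrt2>0 .
\]
The minimizer in \eqref{eq:main} has $a_1=a_2$ for every choice of the $\bar s_i$.
Hence the two laws differ at scale $\sqrt\gamma$, and $\bm r$ cannot be removed.

If the term $(a_2-1)^2$ is deleted from $f$, then $(\Pi\e)_1=(0,2^{-1/2})$ and
\eqref{eq:align} fails. Now $J_0=t^\mu$ replaces $J_2$, so the discrepancy stays of
order $\lambda_{\gamma,t}$ for large $t$. Condition \eqref{eq:align} therefore cannot
be dropped either. It does allow nonzero factors: the loss $\frac12(a_1+2a_2-3)^2$,
with two groups of size one and initial point $(1,1)$, has
$(s_1,s_2)=(\frac25,-\frac15)$.

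\section{Conclusions}

On shared samples, the gap between SGD and \Alt{} satisfies a linear equation driven
by the thresholding. The Hessian damps the curved directions of this gap and leaves
the flat ones. These two facts prove the structured theorem of \cite{li}, with its
remainder made explicit, and the unstructured theorem of \cite{chao}.

\appendix
\section{Proof of Main Theorems}\label{app}

We use two textbook inequalities. \emph{Doob:} a square integrable martingale in
$\mathbb R^d$ satisfies $\mathbb E\max_{k\le n}\|M_k\|^2\le4\,\mathbb E\|M_n\|^2$.
\emph{Gronwall:} if $u$ is locally bounded and $u(t)\le\alpha(t)+\int_0^t\beta u$,
with $\alpha$ nondecreasing and $\beta\ge0$ locally integrable, then
$u(t)\le\alpha(t)\exp\int_0^t\beta$.

\subsection{Proof of Theorem~\ref{thm:prox}}

\begin{proof}
The case $\bm a=0$ is clear. Otherwise the objective is at least
$\frac12(\|\bm a\|-\|\bm z\|)^2+\beta\|\bm z\|$, with equality exactly when $\bm z$ is
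a nonnegative multiple of $\bm a$. This quadratic in $\|\bm z\|\ge0$ has the unique
minimizer $(\|\bm a\|-\beta)_+$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

For a locally bounded measurable function $\q$, the equation
$\y(t)+\int_0^tH_\tau\y(\tau)\,d\tau=\q(t)$ has the unique locally bounded solution
\begin{equation}\label{eq:R}
 \y(t)=(\cR\q)(t):=\q(t)-\int_0^t\Phi(t,\tau)H_\tau\,\q(\tau)\,d\tau .
\end{equation}
Indeed, the equation says that $\bm z=\q-\y$ solves $\dot{\bm z}=-H_t\bm z+H_t\q$ with
$\bm z(0)=0$.

Put $\p=(\bm v_\gamma-\w_\gamma)/\sqrt\gamma$, which is zero for $\tau<\gamma$. For
$n=\lfloor\tau/\gamma\rfloor\ge1$, Theorem~\ref{thm:prox} gives
\begin{equation}\label{eq:p}
 \p_i(\tau)=\min\big\{c\,((n-1)\gamma)^\mu,\ \|\bm v_{n,i}\|/\sqrt\gamma\big\}\,
 E(\bm v_{n,i}),
\end{equation}
read as zero if $\bm v_{n,i}=0$. In particular $\|\p_i(\tau)\|\le c\tau^\mu$. We need
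the following two results, which are proved in Appendices~\ref{app:couple}
and~\ref{app:long}.

\begin{theorem}\label{thm:couple}
Fix $t>0$ and let $\gamma\to0$. Under Assumption~\ref{a3}, $\w_\gamma$ and $\sgd$
converge in probability to the flow, uniformly on $[0,t]$, and
\[
 \sgd(t)-\w_\gamma(t)=\sqrt\gamma\,(\cR\p)(t)+o_P(\sqrt\gamma).
\]
\end{theorem}

\begin{theorem}\label{thm:long}
Under Assumptions~\ref{a3} and~\ref{a4},
\[
 \|(\cR\q)(t)-t^\mu\Pi\e\|\le C\rho(t)+o(t^\mu),\qquad
 \rho(t):=\sup_{\tau\le t}\|\q(\tau)-\tau^\mu\e\|,
\]
where neither the constant $C$ nor the term $o(t^\mu)$ depends on $\q$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the displacement from SGD.} Fix $t>\bar T$. Set
$\q_i(\tau)=\tau^\mu E(\w_i(\tau))$ where $\w_i(\tau)\ne0$, and
$\q_i(\tau)=\p_i(\tau)/c$ elsewhere. By Theorem~\ref{thm:couple},
$\bm v_\gamma(\tau)=\w_\gamma(\tau)+\sqrt\gamma\,\p(\tau)$ tends to $\w(\tau)$ in
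probability. So \eqref{eq:p} gives $\p(\tau)-c\,\q(\tau)\to0$ in probability for every
$\tau\le t$. This difference is uniformly bounded, hence also
$\mathbb E\int_0^t\|\p-c\,\q\|\to0$. By \eqref{eq:R} and Theorem~\ref{thm:couple},
\begin{equation}\label{eq:expansion}
 \w_\gamma(t)=\sgd(t)-\lambda_{\gamma,t}\,\bm\theta+o_P(\sqrt\gamma),\qquad
 \bm\theta:=t^{-\mu}(\cR\q)(t).
\end{equation}
We have $\|\q_i(\tau)\|\le\tau^\mu$ always, and $\q(\tau)=\tau^\mu\e$ for
$\tau>\bar T$. Thus $\rho\le2\sqrt m\,\bar T^\mu$, and Theorem~\ref{thm:long} gives
$\|\bm\theta-\Pi\e\|\le\varepsilon(t)$ for a deterministic $\varepsilon(t)\to0$. If
the groups of the flow vanish only on a null set of times, then \eqref{eq:R} shows
that $\bm\theta$ depends on $t$ alone.

\emph{Step 2: Assumption~\ref{a5} implies \eqref{eq:align}.} Let
$\bm b(\tau)=\partial_\tau(\tau^\mu\EG(\w(\tau)))$, whose local integrability is
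implicit in that assumption. The integral in the assumption solves
$\dot\y=-H_t\y+\bm b$ with $\y(0)=0$. So it equals $(\cR\tilde\q)(t)$, where
$\tilde\q(t)=\int_0^t\bm b$. The function $\tilde\q(t)-t^\mu\e$ is continuous, and it
is constant after $\bar T$, so it is bounded. By Theorem~\ref{thm:long}, the integral
is $t^\mu\Pi\e+o(t^\mu)$. Hence Assumption~\ref{a5} is equivalent to $\Pi\e=0$, which
implies \eqref{eq:align}.

\emph{Step 3: the pruning formula.} Put $\bar s_i=\langle\e_i,\bm\theta_i\rangle$ and
$\bm r_i=\bm\theta_i-\bar s_i\e_i$. By \eqref{eq:align},
\[
 \bm\theta_i-(\Pi\e)_i=(\bar s_i-s_i)\,\e_i+\bm r_i .
\]
The two terms on the right are orthogonal, which proves \eqref{eq:bounds}. As
$\gamma\to0$, we have $\lambda_{\gamma,t}\bar s_i\to0$ and
$\|\sgd_i(t)\|\to\|\w_i(t)\|>0$ in probability. By Assumption~\ref{a6}, with
probability tending to one,
\[
 \Big(1-\frac{\lambda_{\gamma,t}\bar s_i}{\|\sgd_i(t)\|}\Big)_+\sgd_i(t)
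 =\sgd_i(t)-\lambda_{\gamma,t}\bar s_i\e_i .
\]
So \eqref{eq:expansion} gives \eqref{eq:maini}, and Theorem~\ref{thm:prox}, applied to
each group, turns this into \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:couple}}\label{app:couple}

\begin{proof}
We may assume that $H$ and each $\nabla f(\cdot;Z)$ are bounded and uniformly
continuous. To arrange this, multiply $f$ by a smooth compactly supported function
that equals $1$ on an open neighborhood of $\w([0,t])$. The flow and $H_\tau$ are
unchanged on $[0,t]$, and the iterates are unchanged until they leave the
neighborhood. The first assertion, for the modified loss, shows that the probability
of leaving by time $t$ tends to zero.

Put $\xi=\nabla f-G$ and
\[
 W(\tau)=\frac{\w_\gamma(\tau)-\w(\tau)}{\sqrt\gamma},\qquad
 M(\tau)=\sqrt\gamma\sum_{k<\lfloor\tau/\gamma\rfloor}\xi(\w_k;Z_{k+1}).
\]
Sum the recursion for $\bm v_n$ and subtract the integral equation of the flow. This
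gives, uniformly in $\tau\le t$,
\begin{equation}\label{eq:W}
 W(\tau)+\int_0^\tau\frac{G(\w_\gamma(\sigma))-G(\w(\sigma))}{\sqrt\gamma}\,d\sigma
 =-\p(\tau)-M(\tau)+O(\sqrt\gamma),
\end{equation}
where the last term comes from the incomplete final step. The martingale $M$ has at
most $t/\gamma$ orthogonal increments of size $O(\sqrt\gamma)$, so
$\sup\|M\|=O_P(1)$ by Doob's inequality. Since $\p$ is bounded and $G$ is Lipschitz,
Gronwall's inequality gives $W^*:=\sup_{\tau\le t}\|W(\tau)\|=O_P(1)$. The same
argument applies to SGD, where $\p=0$. We write $W^0,M^0$ for its processes. This
proves the first assertion.

Let $\omega$ be the modulus of continuity of $H$. The integrand in \eqref{eq:W}
differs from $H_\sigma W(\sigma)$ by at most $\omega(\sqrt\gamma\,W^*)W^*=o_P(1)$, and
likewise for SGD. Because the samples are shared, Doob's inequality also gives
\[
 \mathbb E\sup_{\tau\le t}\|M(\tau)-M^0(\tau)\|^2
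 \le4t\ \mathbb E\sup_{\tau\le t}\max_Z
 \big\|\xi(\w_\gamma(\tau);Z)-\xi(\sgd(\tau);Z)\big\|^2 .
\]
The right side tends to zero by the first assertion, since $\xi$ is bounded and
uniformly continuous. Subtracting \eqref{eq:W} from its SGD version therefore leaves
\[
 (W^0-W)(\tau)+\int_0^\tau H_\sigma\,(W^0-W)(\sigma)\,d\sigma=\p(\tau)+o_P(1),
\]
uniformly in $\tau\le t$. By \eqref{eq:R}, $(W^0-W)(t)=(\cR\p)(t)+o_P(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:long}}\label{app:long}

\begin{proof}
Put $B_\tau=H_\tau-\bar H$ and $K(\sigma)=\bar H\exp(-\sigma\bar H)$. On an
eigenvector of $\bar H$ with eigenvalue $h$, the matrix $K(\sigma)$ acts as
$h\exp(-h\sigma)$. This has integral $1$ if $h>0$ and $0$ if $h=0$. Hence
$\int_0^\infty K=I-\Pi$ and $\int_0^\infty\|K\|\le d$. By dominated convergence,
\[
 Q(t):=I-\int_0^t(1-\sigma/t)^\mu K(\sigma)\,d\sigma\ \longrightarrow\ \Pi
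 \qquad(t\to\infty).
\]
The function $\y=\cR\q$ satisfies $\y(t)+\int_0^t\bar H\y=F(t)$, where
$F(t)=\q(t)-\int_0^tB_\tau\y(\tau)\,d\tau$. Formula \eqref{eq:R} for the constant
matrix $\bar H$ gives $\y(t)=F(t)-\int_0^tK(\sigma)F(t-\sigma)\,d\sigma$. Replacing
$F(\tau)$ by $\tau^\mu\e$ on the right gives $t^\mu Q(t)\e$. Therefore
\begin{equation}\label{eq:stab}
 \|\y(t)-t^\mu Q(t)\e\|
 \le(1+d)\Big(\rho(t)+\int_0^t\|B_\tau\|\,\|\y(\tau)\|\,d\tau\Big).
\end{equation}
Since $Q$ is bounded and $\|B\|$ is integrable, Gronwall's inequality yields
$\|\y(t)\|\le C_1(t^\mu+\rho(t))$, with $C_1$ independent of $t$ and $\q$. So the
right side of \eqref{eq:stab} is at most
\[
 C\rho(t)+C\,t^\mu\int_0^t\|B_\tau\|\,(\tau/t)^\mu\,d\tau .
\]
The last integral tends to zero by dominated convergence. Together with $Q(t)\to\Pi$,
this proves the claim.
\end{proof}

\end{document}
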